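# Likelihood Concavity in the Lévy Measure for Exponential-Trawl Processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Skellam exponential-trawl process is the difference of two hidden M/M/∞ queues. We ask whether its likelihood can have several local maxima in the two arrival intensities. For the continuously observed stationary model and any fixed trawl parameter, we prove that the exact log-likelihood is strictly concave in these intensities once the path has three jumps. Two jumps are not enough. With three jumps the maximizer is unique, and the EM algorithm with the trawl parameter held fixed converges to it from every positive starting point. When the initial counts are given, concavity holds for every path and every finite Lévy measure, even a time-varying one. Among trawls with a positive continuous lifetime density, only the exponential trawl has this last property. Concavity can fail if the initial value is discarded, and the profile likelihood of the trawl parameter need not be unimodal.

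## 1 Introduction

Integer-valued trawl processes [2] are stationary models in which events arrive at Poisson times, move the process by an integer amount and are later undone. Shephard and Yang [15] use them to describe short-lived moves in financial prices. Inference for them has been based on moments [2, 15], composite likelihoods [3, 10] and nonparametric methods [13]. Related problems are estimation for M/G/∞ queues [8] and the recovery of a hidden matching between point sets on the line [6].

The exact likelihood was treated by Shephard and Yang [14]. For the exponential trawl they derive a filter, a smoother and an EM algorithm. When events can have either sign, the path does not show whether an upward jump is the arrival of a positive event or the departure of a negative one. The likelihood is then a mixture over exponentially many explanations of the jumps and infinitely many initial states. Mixture likelihoods often have several local maxima, and general theory [17] promises only that EM approaches a stationary point. To our knowledge, the shape of this particular likelihood has not been studied.

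In this paper, we show that the ambiguity of sign creates no spurious maxima. Take the stationary Skellam model, whose events have sizes $\pm1$, and fix the trawl parameter. The exact log-likelihood is then strictly concave in the Lévy measure for every path with at least three jumps, and this number cannot be lowered. The statement involves no asymptotics, and the path need not have come from the model. It gives uniqueness of the maximum likelihood estimate (MLE) and global convergence of EM at that trawl parameter. If the initial counts are given, concavity holds for all paths and all finite Lévy measures.

The proof starts from a zero-free region for the generating function of the filter. The closest earlier result is due to Brändén, Haglund, Visontai and Wagner [5, Theorem 3.4]. In our terms, they prove stability of a polynomial that counts complete pairings of upward with downward jumps. Their pairings carry no lifetime weights and no hidden initial or final state. Our induction with first-order differential operators follows the same pattern as theirs. Liggett and Vandenberg-Rodes [11] show that an unobserved M/M/∞ queue preserves stability. The passage from zero-free regions to log-concavity and negative dependence is standard [4, 7]. These ideas handle a known initial state. The stationary initial law is not log-concave in the intensities, and our main task is to show that two jumps in the same direction always compensate for it.

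The paper is organized as follows. Section 2 sets up the model and its likelihood. Section 3 studies the filter and the smoother. Section 4 gives the concavity theorems and their consequences for EM. Section 5 shows what goes wrong for other trawls, without the initial value, and in the trawl parameter. Section 6 concludes. Proofs are collected in the Appendix.

## 2 Skellam Exponential-Trawl Processes

In this Section, we recall the model of [14] and write its likelihood as a sum over hidden histories.

### 2.1 Definition

Events of size $y\in\mathbb Z\setminus\{0\}$ arrive according to independent Poisson processes with rates $\nu(y)$, where $\sum_y\nu(y)<\infty$. Each event has an independent uniform height in $[0,1]$. An event that arrives at time $s$ is in the trawl at time $t\ge s$ if its height is below $d(s-t)$. The exponential trawl has $d(s)=e^{\phi s}$ with $\phi>0$, so lifetimes are exponential with rate $\phi$.

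Let $C_t^{(y)}$ count the events of size $y$ in the trawl, and let $\mathbf C_t$ be the vector of these counts. The observed process is

$$
Y_t\triangleq\sum_{y\ge1}yY_t^{(y)},\qquad Y_t^{(y)}\triangleq C_t^{(y)}-C_t^{(-y)}.
$$

The counts are independent M/M/∞ queues. In the stationary model, $C_0^{(y)}$ is Poisson with mean $\nu(y)/\phi$.

Unless stated otherwise we work in the *Skellam* case, where only $\nu^\pm\triangleq\nu(\pm1)$ may be non-zero. We write $Y_t=C_t^+-C_t^-$ and put

$$
J_t\triangleq\min(C_t^+,C_t^-),\qquad D_t\triangleq C_t^++C_t^-=2J_t+|Y_t|.
$$

A *path* consists of a value $Y_0\in\mathbb Z$, jump times $0<t_1<\dots<t_n<T$ and directions $\epsilon_i\in\{+,-\}$. It has $n^+$ upward and $n^-$ downward jumps. We write $\mathcal F_T$ for the information in the path.

### 2.2 Hidden Histories and Log-likelihood

Jump $i$ is either the arrival of an event of sign $\epsilon_i$ or the departure of one of sign $-\epsilon_i$. A *history* is a pair $(j,S)$, where $j=J_0$ and $S\subseteq\{1,\dots,n\}$ is the set of arrivals. Together with the path, it determines both counts. Define

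$$
w(j,S)\triangleq\exp\Big(-\phi\int_0^TD_t\,\mathrm dt\Big)\prod_{i\notin S}\phi\,C^{-\epsilon_i}_{t_i-},
\qquad
W_j(\mathbf x)\triangleq\sum_Sw(j,S)\prod_{i\in S}x_i, \tag{1}
$$

with $w(j,S)=0$ if a count would become negative. All jumps can be arrivals, so $W_j(\mathbf x)>0$ for positive $\mathbf x$. The weights $w(j,S)$ are bounded, because the product grows polynomially in $j$ while $D_t\ge2j-n$.

Let $T_\phi\triangleq T+\phi^{-1}$ and $\boldsymbol\nu\triangleq(\nu^{\epsilon_1},\dots,\nu^{\epsilon_n})$. Summing the complete-data likelihood over histories gives the log-likelihood of [14],

$$
l(\nu^+,\nu^-,\phi)=\log P-(\nu^++\nu^-)T_\phi, \tag{2}
$$

$$
P\triangleq\Big(\frac{\nu^+}{\phi}\Big)^{\max(Y_0,0)}\Big(\frac{\nu^-}{\phi}\Big)^{\max(-Y_0,0)}
\sum_{j\ge0}\frac{(\nu^+\nu^-/\phi^2)^j}{j!\,(j+|Y_0|)!}\,W_j(\boldsymbol\nu). \tag{3}
$$

The smoothing distribution gives each history a probability proportional to its term in $P$. Moments of hidden quantities are always taken under this distribution, that is, given $\mathcal F_T$.

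Let $A^\pm$ and $B^\pm$ be the numbers of arrivals and departures of each sign. Then

$$
A^++B^-=n^+,\qquad A^-+B^+=n^-,\qquad M^\pm\triangleq C_0^\pm+A^\pm=C_T^\pm+B^\pm. \tag{4}
$$

A history's term in $P$ depends on the intensities only through $(\nu^+)^{M^+}(\nu^-)^{M^-}$.

**Remark 1.** For either count $C$, the ratio $\phi^{C_T}C_T!/(\phi^{C_0}C_0!)$ telescopes to $\prod_{\text{arrivals}}\phi C_t\big/\prod_{\text{departures}}\phi C_{t-}$. Hence a history and its time reversal have equal terms in (3). Reversing the path therefore preserves the likelihood, and it exchanges $(J_0,A^+,A^-)$ with $(J_T,B^+,B^-)$ under the smoothing distribution.

## 3 Zeros of the Filter and Dependence in the Smoother

### 3.1 Filtering

For a power series $g(u)=\sum_jg_ju^j$, let

$$
F_g(u,\mathbf x)\triangleq\sum_jg_ju^jW_j(\mathbf x).
$$

The filter of [14] computes $F_g$ through the unnormalized generating function $G_t(z)$ of $J_t$. It starts from $G_0(z)=g(uz)$, ends with $G_T(1)=F_g(u,\mathbf x)$, and uses three updates:

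$$
\begin{aligned}
G(z)&\mapsto e^{-\phi|Y|\tau}\,G(e^{-2\phi\tau}z)&&\text{for inactivity of length }\tau,\\
G(z)&\mapsto x_iG(z)+\phi G'(z)&&\text{if jump $i$ raises }|Y|,\\
G(z)&\mapsto x_izG(z)+\phi\{zG'(z)+kG(z)\}&&\text{if jump $i$ lowers $|Y|$ from }k\ge1.
\end{aligned}\tag{5}
$$

Indeed, when $|Y|$ rises, an arrival leaves $J$ unchanged, while a departure has weight $\phi J$ and lowers $J$ by one. When $|Y|$ falls from $k$, an arrival raises $J$ by one, while a departure has weight $\phi(J+k)$ and leaves $J$ unchanged.

Call $H\subset\mathbb C$ *admissible* if it is an open half-plane that contains $1$ and has $0$ on its boundary.

**Theorem 1 (Zero-free half-planes).** *Let $g$ be a non-zero polynomial with non-negative coefficients and only real zeros. For every path and every $\phi>0$, we have $F_g(u,\mathbf x)\ne0$ whenever $u,x_1,\dots,x_n$ lie in a common admissible half-plane.*

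### 3.2 Smoothing

We will use three consequences of Theorem 1.

**Corollary 1.** *For every path and all $\nu^+,\nu^-,\phi>0$, the following hold.*

1. *Each $\log W_j$ is concave on $(0,\infty)^n$.*
2. *For positive $\mathbf x$, the sequence $j\mapsto W_j(\mathbf x)$ is log-concave.*
3. *For $X=(J_0,A^+,A^-)$ and for $X=(J_T,B^+,B^-)$, the matrix $\operatorname{diag}(\mathbb EX)-\operatorname{Cov}(X)$ is positive semidefinite and has non-negative entries.*

**Remark 2.** Finitely many points of the upper half-plane always lie in a common admissible half-plane. By Theorem 1, the approximation in Section A.2 and Hurwitz's theorem, the generating polynomial of the arrival set $S$ given $\mathcal F_T$ does not vanish at such points. Thus $S$ is strongly Rayleigh, and the arrival indicators are negatively associated [4].

By (3) and part 2 of Corollary 1, the smoothing law of $J_0$ is a Bessel law tilted by a log-concave sequence. By Remark 1, so is that of $J_T$. The next Lemma bounds the variance of such laws.

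**Lemma 1.** *Let $k\ge0$ be an integer and let $\mathbb P(J=j)\propto r_j/\{j!\,(j+k)!\}$ for $j\ge0$, where $(r_j)$ is positive and log-concave. If $\xi,\eta\ge0$ and $\xi+\eta=1$, then*

$$
\operatorname{Var}J<\xi^2\,\mathbb E(J+k)+\eta^2\,\mathbb EJ+2\xi\eta\min(\xi,\eta). \tag{6}
$$

The last term in (6) depends neither on $k$ nor on the mean. This is why a fixed number of jumps can absorb it at all parameter values.

## 4 Likelihood Inference for the Lévy Measure

In this Section, the trawl parameter $\phi>0$ is fixed but arbitrary.

### 4.1 Concavity given the Initial Counts

We first condition on $\mathbf C_0$. Here all jump sizes are allowed, and the arrival rates may be deterministic functions $\nu_t(y)$ with $\int_0^T\sum_y\nu_t(y)\,\mathrm dt<\infty$.

**Theorem 2.** *For the exponential trawl, every path with finitely many jumps and every finite $\mathbf C_0$ compatible with $Y_0$, the log-likelihood given $\mathbf C_0$ is a concave function of $(\nu_t(y))$, with values in $[-\infty,\infty)$.*

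In particular, concavity given $\mathbf C_0$ holds for any model in which the intensities are linear in the parameters, such as a spline model for intraday patterns.

### 4.2 Concavity of the Exact Log-likelihood

Theorem 2 does not apply to (2), which mixes over $J_0$ with weights that depend on the product $\nu^+\nu^-$. Our main result shows that the jumps outweigh the effect of this mixing.

**Theorem 3.** *In the stationary Skellam model, suppose that $\max(n^+,n^-)\ge2$. Then the Hessian of $l$ in $(\nu^+,\nu^-)$ is negative definite throughout $(0,\infty)^2$. In particular, $l$ is strictly concave in $(\nu^+,\nu^-)$ for every path with at least three jumps.*

**Example 1 (Two jumps are not enough).** Let $Y_0=0$, and let the path jump up once and then down once. Put $\nu^+=\Lambda\alpha$ and $\nu^-=\phi^2e^{2\phi T}\beta/\Lambda$. A history's term in $P$ scales as $\Lambda^{A^+-A^-}$, so those with $S=\{1\}$ dominate as $\Lambda\to\infty$. Up to an additive constant, $\log(P/\Lambda)$ converges to

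$$
\log\Big\{\alpha\sum_{j\ge0}(j+1)\frac{(\alpha\beta)^j}{(j!)^2}\Big\}
=\log\alpha+2\alpha\beta-\tfrac54\alpha^2\beta^2+O(\beta^3).
$$

Its Hessian at $(\alpha,\beta)=(1,0)$ has determinant $\frac52-4<0$. The limit is not concave near this point, so $l$ is not concave.

The processes $Y^{(y)}$ are independent Skellam processes, and their jumps can be read from $Y$. Adding their log-likelihoods gives the following.

**Corollary 2.** *Let $\nu$ range over measures with positive mass exactly on $\{\pm y:y\in\mathcal Y\}$, where $\mathcal Y$ is a finite set of positive integers. Suppose that the net initial values $Y_0^{(y)}$ are observed along with the path, and that each magnitude in $\mathcal Y$ occurs in at least three jumps. Then the stationary log-likelihood is strictly concave in $\nu$.*

### 4.3 Global Convergence of the EM Algorithm

With $\phi$ held fixed, the EM algorithm of [14] iterates the map

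$$
\Psi^\pm(\nu^+,\nu^-)\triangleq\frac{\mathbb E(C_0^\pm+A^\pm)}{T_\phi}. \tag{7}
$$

**Theorem 4.** *Under the assumptions of Theorem 3, $l$ has a unique maximizer $\hat\nu(\phi)$ on $[0,\infty)^2$. The iterates of (7) converge to $\hat\nu(\phi)$ from every starting point in $(0,\infty)^2$, including when $\hat\nu(\phi)$ is on the boundary.*

For such paths the full MLE reduces to a one-dimensional search over the profile log-likelihood $l^*(\phi)\triangleq l(\hat\nu(\phi),\phi)$. No restarts in $\nu$ are needed.

## 5 Limits of Concavity

In this Section, we examine in turn the roles of the exponential trawl, the initial value and the fixed trawl parameter.

### 5.1 Other Trawls

Let $d(-t)=\int_t^\infty f(s)\,\mathrm ds$, where the lifetime density $f$ is positive and continuous on $(0,\infty)$.

**Theorem 5.** *Consider the Skellam process with this trawl, started from an empty trawl. Its log-likelihood is concave in the intensity functions $(\nu_t^+,\nu_t^-)$ for every path if and only if $f$ is an exponential density. For the power-law trawl $d(s)=(1-s)^{-\alpha}$ with $\alpha>1$, concavity fails on some path even among constant intensities.*

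### 5.2 Likelihood without the Initial Value

A theme of [14] is that the initial value separates a trawl likelihood from that of a marked point process. It also matters for concavity, however many jumps there are.

**Example 2.** Let $k\ge1$ and $T=2k+2$. Let the path jump at times $1,\dots,2k+1$, first upward and then alternately. Suppose $Y_0$ is discarded, so that the likelihood is $\tilde L\triangleq\sum_{Y_0}e^l$.

Every history has an integer value of $\int_0^T D_t\,\mathrm dt$ that is at least $k+1$. Equality holds only for the two histories in which $D$ alternates between $0$ and $1$. One has only positive events and the other only negative events. The remaining histories contribute $O(\phi^ne^{-\phi(k+2)})$ as $\phi\to\infty$. Hence

$$
\phi^{-k}e^{\phi(k+1)}\tilde L\to\{(\nu^+)^{k+1}+(\nu^-)^{k+1}\}\,e^{-(\nu^++\nu^-)T}.
$$

For large $\phi$, $\tilde L$ is therefore smaller at $(\frac12,\frac12)$ than at both $(\frac14,\frac34)$ and $(\frac34,\frac14)$.

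The same effect occurs with several magnitudes when only the total $Y_0$ is known. Give these jumps size $\pm2$, allow events of sizes $\pm1$ and $\pm2$, and take $Y_0=-1$. The two leading histories have $(Y_0^{(1)},Y_0^{(2)})=(-1,0)$ and $(1,-1)$. The factor in braces becomes $\nu(-1)\nu(2)^{k+1}+\nu(1)\nu(-2)^{k+1}$, which is again not log-concave.

### 5.3 The Trawl Parameter

**Proposition 1.** *There are a Skellam path with $n^+\ge2$ and values $\phi_1<\phi_2<\phi_3$ such that $l^*(\phi_2)<\min\{l^*(\phi_1),l^*(\phi_3)\}$.*

The path consists mainly of many regularly spaced bursts of jumps. It shows that the remaining search over $\phi$ cannot always be a local one.

## 6 Conclusion

We have shown that, for a fixed trawl parameter, three jumps make the exact Skellam exponential-trawl log-likelihood strictly concave in the Lévy measure. The EM algorithm for that measure then finds the global maximum. Given the initial counts, concavity extends to all finite and time-varying Lévy measures.

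The path in Proposition 1 is specially constructed, and we do not know whether long paths generated by the model typically have a unimodal profile likelihood. We also do not know whether some non-exponential trawl retains concavity for constant intensities.

## Appendix: Proofs and Derivations

### A.1 Proof of Theorem 1

Fix an admissible $H$ containing $u,x_1,\dots,x_n$. The set $H^{-1}\triangleq\{1/z:z\in H\}$ is the complex conjugate of $H$, so it is admissible too. An admissible half-plane excludes $0$. It is closed under positive scaling and under adding points of its closure.

We show by induction over the updates (5) that the polynomial $G_t$ has no zero in $H^{-1}$. Let $z\in H^{-1}$.

Initially, $g(uz)$ is a positive constant times a product of factors $uz+r=z(u+r/z)$ with $r\ge0$. Each is non-zero because $u+r/z\in H$.

The update by inactivity rescales $z$ by a positive number, so it preserves the claim.

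For a jump, suppose that the zeros $z_a$ of $G$ lie outside $H^{-1}$. Then $-z_a$ is in the closure of $H^{-1}$, so $z-z_a\in H^{-1}$. Hence $G'(z)/G(z)=\sum_a1/(z-z_a)$ is in the closure of $H$. The two updates produce

$$
G(z)\Big\{x_i+\phi\frac{G'(z)}{G(z)}\Big\}
\qquad\text{and}\qquad
zG(z)\Big\{x_i+\phi\frac{G'(z)}{G(z)}+\frac{\phi k}{z}\Big\}.
$$

Both expressions in braces lie in $H$, so neither product vanishes.

Finally $1\in H^{-1}$, which gives $F_g(u,\mathbf x)=G_T(1)\ne0$. ∎

### A.2 Proof of Corollary 1

Let $g$ be as in Theorem 1, write $F=F_g$, and let $\mathbf p\in(0,\infty)^{n+1}$.

*The Hessian of $\log F$ at $\mathbf p$ is negative semidefinite.* Take a real vector $\mathbf v$ and a non-real number $\tau$. The half-plane $\{r+s\tau:r>0,\ s\in\mathbb R\}$ is admissible and contains every coordinate of $\mathbf p+\tau\mathbf v$. So the polynomial $\tau\mapsto F(\mathbf p+\tau\mathbf v)$ has only real zeros $\tau_a$, and it is positive at $0$. The second derivative of its logarithm at $0$ is $-\sum_a\tau_a^{-2}\le0$.

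*Its entries are non-positive.* The diagonal is covered by the previous step. For coordinates $a\ne b$, replace $p_b$ by $p_b+\mathrm i\delta$ with $\delta>0$, and regard $F$ as a polynomial in coordinate $a$. By Theorem 1, it has no zero in the open upper half-plane and none at $p_a$. Its logarithmic derivative at $p_a$ therefore satisfies $\operatorname{Im}(\partial_aF/F)\le0$. This imaginary part vanishes at $\delta=0$. Dividing by $\delta$ and letting $\delta\downarrow0$ gives $\partial_b\partial_a\log F(\mathbf p)\le0$.

Part 1 follows by taking $g(u)=u^j$.

For part 2, take $g(u)=u^j(1+u)^2$. For positive $\mathbf x$, Theorem 1 shows that $W_j+2W_{j+1}u+W_{j+2}u^2$ has no non-real zero. Hence $W_{j+1}^2\ge W_jW_{j+2}$.

For part 3, let $k=|Y_0|$ and $g(u)=\sum_ju^j/\{j!(j+k)!\}$. The polynomial

$$
g_N(u)\triangleq\sum_{j=0}^N\frac{N!}{(N-j)!\,N^j}\,\frac{u^j}{j!\,(j+k)!}
$$

is a multiple of the Laguerre polynomial $L_N^{(k)}(-u/N)$, so its zeros are real. Its coefficients are dominated by those of $g$ and converge to them. Since the weights (1) are bounded, $F_{g_N}\to F_g$ locally uniformly on $\mathbb C^{n+1}$. Both properties of the Hessian therefore pass to $F_g$.

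By (3), the probability generating function of $X=(J_0,A^+,A^-)$ at $(z_0,z_+,z_-)$ is proportional to $F_g$ evaluated at $u=z_0\nu^+\nu^-/\phi^2$ and $x_i=\nu^{\epsilon_i}z_{\epsilon_i}$. This substitution is linear with non-negative coefficients, so it preserves both properties. The Hessian of the log generating function at $(1,1,1)$ is $\operatorname{Cov}(X)-\operatorname{diag}(\mathbb EX)$. The claim for $(J_T,B^+,B^-)$ follows from Remark 1. ∎

### A.3 Proof of Lemma 1

We reduce to the Bessel law by the sign-change argument of [9]. We then compare solutions of a differential equation, a classical method for Bessel inequalities (see [1]).

#### A.3.1 Reduction to the Bessel law

Let $p_j=\mathbb P(J=j)$, and let $q_j\propto x^j/\{j!(j+k)!\}$ be the Bessel law with parameter $x>0$. Its mean increases continuously from $0$ to $\infty$ with $x$. Choose $x$ so that $p$ and $q$ have the same mean.

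Since $\log(p_j/q_j)$ is concave, $\{j:p_j\ge q_j\}$ is a non-empty interval of integers. Suppose it is $\{a,a+1,\dots\}$. Then $\sum_j(j-a+\frac12)(p_j-q_j)=0$ has non-negative terms, so $p=q$. Otherwise it is $\{a,\dots,b\}$, and

$$
\operatorname{Var}_pJ-\operatorname{Var}_qJ=\sum_j(j-a)(j-b)(p_j-q_j)\le0.
$$

So it suffices to prove (6) for $q$. We may also assume $\xi\le\frac12$, since for $\xi>\frac12$ exchanging $\xi$ and $\eta$ can only lower the right side.

#### A.3.2 Comparison

Regard the variance $v$ of $q$ as a function of its mean $m>0$, and write $\sigma=2m+k$. We have $x\,\mathrm dm/\mathrm dx=v$ and $x=\mathbb E_q\{J(J+k)\}=v+m(m+k)$. Therefore

$$
v'(m)=1-\sigma+\frac{m(m+k)}{v}. \tag{8}
$$

With $\eta=1-\xi$, define

$$
h(m)\triangleq\min_{0\le\xi\le1/2}\{\xi^2(m+k)+\eta^2m+2\xi^2\eta\}.
$$

Then $0<h(m)\le m$, and we must show that $v<h$.

Half the $\xi$-derivative of the expression in braces is $-m+(\sigma+2)\xi-3\xi^2$. This quadratic is negative at $0$ and positive at $\frac12$. So the minimizer is its unique root in $(0,\frac12)$, which is simple and depends smoothly on $m$. From now on $\xi$ denotes this root. Then $h'=\xi^2+\eta^2=1-2\xi\eta$, and

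$$
\omega\triangleq\xi(m+k)-\eta m=\xi\sigma-m=-\xi(2-3\xi).
$$

Since $\sigma\ge2m$, we get $(1-2\xi)\sigma\ge2\xi(2-3\xi)\ge4\xi(1-2\xi)$. Hence $\sigma\ge4\xi$.

Direct expansion gives the two identities

$$
h\sigma-m(m+k)=\omega^2+2\xi^2\eta\sigma,\qquad
h=\xi\eta\sigma-(\eta-\xi)\omega+2\xi^2\eta.
$$

Using them,

$$
\begin{aligned}
h\Big\{h'-1+\sigma-\frac{m(m+k)}h\Big\}
&=\omega^2+2\xi\eta(\eta-\xi)\omega+2\xi^3\eta(\sigma-2\eta)\\
&=\xi^3(2-9\xi+8\xi^2+2\eta\sigma)\\
&\ge\xi^3(2-\xi)>0.
\end{aligned}
$$

By (8), the difference $e=h-v$ satisfies $e'>m(m+k)(1/h-1/v)$. So $e'>0$ wherever $e\le0$. If $e(m_0)\le0$ for some $m_0>0$, then $e$ is negative and increasing on all of $(0,m_0)$. This is impossible, because $h\le m$ and $v\le x$ both tend to $0$ as $m\downarrow0$. ∎

### A.4 Proof of Theorem 2

Given $\mathbf C_0$, the path of $Y$ determines the path of each $Y^{(y)}$, and these processes are independent. The log-likelihood is the sum of the linear term $-\int_0^T\sum_y\nu_t(y)\,\mathrm dt$ and one term $\log W_j$ for each magnitude $y$. That term is built from the path of $Y^{(y)}$, with $j=\min(C_0^{(y)},C_0^{(-y)})$ and $x_i=\nu_{t_i}(\Delta Y_{t_i})$.

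Only finitely many of these terms are non-zero. Each is concave by part 1 of Corollary 1, extended to the boundary by continuity of $W_j$. ∎

### A.5 Proof of Theorem 3

By exchanging signs, we may assume $n^+\ge2$. Differentiating (2) twice, as in [12], shows that the second derivative of $l$ in the direction $(\xi\nu^+,\eta\nu^-)$ is $-Q$, where

$$
Q\triangleq\xi^2\,\mathbb EM^++\eta^2\,\mathbb EM^--\operatorname{Var}(\xi M^++\eta M^-).
$$

We must show that $Q>0$ for $(\xi,\eta)\ne(0,0)$. By (4), up to constants determined by the path, $\xi M^++\eta M^-$ equals both

$$
(\xi+\eta)J_0+\xi A^++\eta A^-\qquad\text{and}\qquad(\xi+\eta)J_T+\xi B^++\eta B^-. \tag{9}
$$

#### A.5.1 Directions with $\xi\eta<0$

By the semidefiniteness in Corollary 1, the variance in $Q$ is at most $(\xi+\eta)^2\mathbb EJ_0+\xi^2\mathbb EA^++\eta^2\mathbb EA^-$. Since $M^\pm\ge J_0+A^\pm$, we obtain $Q\ge-2\xi\eta\,\mathbb EJ_0>0$.

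#### A.5.2 Directions with $\xi\eta\ge0$

Normalize so that $\xi,\eta\ge0$ and $\xi+\eta=1$, and put $\mu=\min(\xi,\eta)$. Write

$$
s(X)\triangleq\mathbb EX-\operatorname{Var}X,\qquad c(X,X')\triangleq-\operatorname{Cov}(X,X').
$$

The first form in (9) gives

$$
\begin{aligned}
Q={}&\{\xi^2\mathbb EC_0^++\eta^2\mathbb EC_0^--\operatorname{Var}J_0\}+\xi^2s(A^+)+\eta^2s(A^-)\\
&+2\xi\eta\,c(A^+,A^-)+2\xi\,c(J_0,A^+)+2\eta\,c(J_0,A^-).
\end{aligned}
$$

The counts $C_0^\pm$ are $J_0+|Y_0|$ and $J_0$ in some order. So by Lemma 1 the term in braces exceeds $-2\xi\eta\mu$. All the other terms are non-negative by Corollary 1. Dropping two of them,

$$
Q>-2\xi\eta\mu+\xi^2s(A^+)+2\xi\eta\,c(A^+,A^-)+2\xi\,c(J_0,A^+). \tag{10}
$$

The same argument applied to the second form in (9) gives

$$
Q>-2\xi\eta\mu+\eta^2s(B^-)+2\xi\eta\,c(B^+,B^-)+2\eta\,c(J_T,B^-). \tag{11}
$$

By (4), we have $c(B^+,B^-)=c(A^+,A^-)$ and $c(J_T,B^-)=\operatorname{Cov}(J_T,A^+)$. Also by (4), $A^+$ equals $J_T-J_0-A^-$ plus a constant. Taking the covariance of this identity with $A^+$ gives

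$$
\operatorname{Var}A^+=c(J_T,B^-)+c(J_0,A^+)+c(A^+,A^-).
$$

Now multiply (10) by $\eta$ and (11) by $\xi$, and add:

$$
\begin{aligned}
Q&>\xi\eta\,\{-2\mu+\xi s(A^+)+\eta s(B^-)+2\operatorname{Var}A^+\}\\
&\ge\xi\eta\mu\,\{-2+s(A^+)+s(B^-)+2\operatorname{Var}A^+\}.
\end{aligned}
$$

Since $A^++B^-=n^+$, we have $s(A^+)+s(B^-)+2\operatorname{Var}A^+=n^+$. Therefore

$$
Q>\xi\eta\mu\,(n^+-2)\ge0.
$$

∎

### A.6 Proof of Theorem 4

Once concavity is known, the argument is of the kind used for Poisson mixtures in [16].

The weights (1) are bounded and the initial probabilities sum to at most one. Hence $e^l\le K(1+\nu^++\nu^-)^ne^{-(\nu^++\nu^-)T}$ for some constant $K$. So the superlevel sets of $l$ in $[0,\infty)^2$ are compact, and a maximizer exists. Concavity extends to the closed quadrant by continuity of $P$.

At most one history has $M^-=0$, and it has $M^+\ge1$. The same holds with the signs exchanged. Thus $l=-\infty$ at the origin, and on each open half-axis $l$ is either identically $-\infty$ or strictly concave. Together with Theorem 3, this gives uniqueness of the maximizer.

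Write $\nu=(\nu^+,\nu^-)$. By (2), $\Psi^\pm(\nu)=\nu^\pm(1+\partial_\pm l/T_\phi)$, which is continuous wherever $P>0$. The map $\Psi$ preserves the open quadrant. It has at most three fixed points with $P>0$: at most one in the open quadrant and at most one on each half-axis. Jensen's inequality gives

$$
l(\Psi(\nu))-l(\nu)\ge T_\phi\sum_\pm\Big\{\Psi^\pm\log\frac{\Psi^\pm}{\nu^\pm}-\Psi^\pm+\nu^\pm\Big\}
\ge T_\phi\sum_\pm\big(\sqrt{\Psi^\pm}-\sqrt{\nu^\pm}\big)^2.
$$

So the iterates stay in a compact superlevel set and their increments tend to zero. Their limit points form a connected set of fixed points. Hence they converge to a single fixed point $\nu_*$.

If a coordinate of $\nu_*$ is positive, the corresponding partial derivative of $l$ vanishes. If it is zero, that derivative is non-positive, since otherwise the coordinate would eventually increase along the iteration and could not tend to zero. By concavity, $\nu_*$ is the maximizer. ∎

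### A.7 Proof of Theorem 5

Sufficiency is a case of Theorem 2. For the converse, the events arriving in $(0,T)$ form a Poisson process marked by sign and lifetime. So the likelihood is

$$
\exp\Big\{-\int_0^T(\nu_t^++\nu_t^-)\,\mathrm dt\Big\}\,W^f(\mathbf x),\qquad x_i=\nu_{t_i}^{\epsilon_i}.
$$

Here $W^f$ is a sum over partial pairings of jumps of opposite directions. A pair $a<b$ has weight $x_af_{ab}$, where $f_{ab}\triangleq f(t_b-t_a)$. An unpaired jump $a$ has weight $x_a\,d(t_a-T)$. Piecewise constant intensities let the $x_i$ vary freely, so concavity of the log-likelihood implies concavity of $\log W^f$.

Take six alternating jumps, the first upward. If $\log W^f$ is concave, so is the limit of $\log\{\delta^{-3}W^f(\delta\mathbf x)\}$ as $\delta\downarrow0$. Only the six complete pairings survive in this limit. Their total weight is $x_1q$, where

$$
q=\gamma_{35}x_3x_5+\gamma_{25}x_2x_5+\gamma_{34}x_3x_4+\gamma_{24}x_2x_4+\gamma_{23}x_2x_3,
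$$

$$
\begin{gathered}
\gamma_{35}=f_{12}f_{34}f_{56},\qquad\gamma_{25}=f_{14}f_{23}f_{56},\qquad\gamma_{34}=f_{12}f_{36}f_{45},\\
\gamma_{24}=f_{16}f_{23}f_{45},\qquad\gamma_{23}=f_{25}(f_{14}f_{36}+f_{16}f_{34}).
\end{gathered}
$$

Concavity of $\log q$ gives $\nabla^2q\preceq\nabla q\,\nabla q^{\top}/q$. So the constant $4\times4$ matrix $\nabla^2q$ has at most one positive eigenvalue. But $q$ vanishes on the plane $x_2=x_3=0$, so a non-singular $\nabla^2q$ would have signature $(2,2)$. Its determinant $(\gamma_{24}\gamma_{35}-\gamma_{25}\gamma_{34})^2$ must therefore vanish. This reduces to $f_{16}f_{34}=f_{14}f_{36}$.

The jump times are arbitrary, so

$$
f(a+b+c)\,f(b)=f(a+b)\,f(b+c)\qquad\text{for all }a,b,c>0.
$$

Thus $f(b+c)/f(b)$ does not depend on $b$. It is then a continuous positive function of $c$ that turns sums into products, and so $f$ is exponential.

For the power-law trawl, put the jumps at $1,2,R,R+1,2R,2R+1$ and use constant intensities. The same limit applies. At $\nu^+=1$ and $\nu^-=\beta$,

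$$
q=\gamma_{35}+(\gamma_{25}+\gamma_{34}+\gamma_{23})\beta+\gamma_{24}\beta^2.
$$

As $R\to\infty$, the product $\gamma_{35}\gamma_{24}$ is of exact order $f(R)^3$, while $(\gamma_{25}+\gamma_{34}+\gamma_{23})^2=O(f(R)^4)$. For large $R$, $\log q$ is therefore strictly convex near $\beta=0$. ∎

### A.8 Proof of Proposition 1

#### A.8.1 Reduction to a permanent

Let $Y_0=0$. Take $N\ge2$ upward jumps at times $s_a$ and $N$ downward jumps at times $s'_b$, with each set symmetric about the centre of the window. Reversing time and changing sign leaves this path unchanged. By Remark 1 and Theorem 4, $\hat\nu(\phi)$ lies on the diagonal $\nu^+=\nu^-=\nu$.

On the diagonal, $P=\sum_{r\ge N}p_r\nu^r$, because $M^++M^-=N+J_0+J_T$. The histories with $J_0=J_T=0$, together with a choice of the departing event at each departure, correspond to complete pairings of the jumps. Hence

$$
p_N=\phi^N\operatorname{per}\big[e^{-\phi|s_a-s'_b|}\big]_{a,b=1}^N.
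$$

Now widen the window symmetrically around the fixed pattern of jumps. This leaves $p_N$ unchanged and does not increase any other $p_r$. At $\nu=\alpha/T_\phi$, it follows that

$$
l+N\log T_\phi\to\log p_N+N\log\alpha-2\alpha.
$$

These functions are concave in $\alpha$ by Theorem 3, and the limit has a strict interior maximum. So their maxima converge. Thus $l^*(\phi)+N\log T$ converges to $\psi(\phi)\triangleq\log p_N$ plus a constant that does not depend on $\phi$.

It remains to find a symmetric pattern for which $\psi$ has the required dip. As $\psi$ is continuous in the jump times, we may use coincident times and separate them symmetrically afterwards.

#### A.8.2 A pattern of bursts

Let $R$ be even. Put $k$ upward and $k$ downward jumps at each of $R$ consecutive integer times. On each side, add one upward and one downward jump at distance $kR/20$ from each other, the two pairs being mirror images. As these pairs move far from the bursts,

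$$
\psi(\phi)\to(kR+2)\log\phi-\frac{\phi kR}{10}+R\log k!+\log Z,
\qquad
Z\triangleq\sum_{(n_{ab})}\prod_{a=1}^R\Big\{k!\prod_{b=1}^R\frac{e^{-\phi|a-b|n_{ab}}}{n_{ab}!}\Big\}.
$$

The sum is over non-negative integer tables whose row and column sums all equal $k$.

Let $\rho\triangleq\sum_{b\in\mathbb Z}e^{-\phi|b|}=\coth(\phi/2)$. Dropping the column constraints and using the multinomial theorem gives $Z\le\rho^{kR}$.

For a lower bound, put $q_{ab}=e^{-\phi|a-b|}/\rho$ for $a\ne b$, and $q_{aa}=1-\sum_{b\ne a}q_{ab}$. Keep only the symmetric table with off-diagonal entries $\lfloor kq_{ab}\rfloor$. Stirling's formula gives

$$
\liminf_{k\to\infty}\frac{\log Z}{k}\ge R\log\rho-\sum_aq_{aa}\log(\rho q_{aa}).
$$

Since $1/\rho\le q_{aa}\le1$, the last sum is at most

$$
\sum_a(\rho q_{aa}-1)=\sum_{a=1}^R\ \sum_{b\in\mathbb Z\setminus[1,R]}e^{-\phi|a-b|},
$$

which is bounded in $R$. So, taking $R$ and then $k$ large, $(\psi-R\log k!)/(kR)$ can be made arbitrarily close at any three given points to

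$$
\chi(\phi)\triangleq\log\{\phi\coth(\phi/2)\}-\phi/10.
$$

Finally, $\chi(0.1)>0.68$, $\chi(0.6)<0.67$ and $\chi(10)>1.3$. ∎
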